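# On Bayes estimators with radially log-concave priors and their dominance of the maximum likelihood estimator of a bounded normal mean

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $X\sim N_p(\theta,I_p)$ with $\|\theta\|\le m$, and let the loss be squared error. For $p\ge3$, Fourdrinier and Marchand (2010) determined which uniform priors on spheres yield Bayes estimators dominating the maximum likelihood estimator $\delta_{\rm mle}$. For large $p$, such priors exist only up to $m\approx1.656\sqrt p$. We extend their necessary and sufficient condition to all $p\ge1$, and to all priors on the ball whose density is a log-concave function of $\|\theta\|$: dominance holds if and only if the risk is no larger at the centre and on the boundary. We deduce that the uniform prior on the whole ball yields dominance whenever $m\le p/2-2$, so that the attainable radius is of order $p$ rather than $\sqrt p$. As $p\to\infty$, the cutoff for this prior is $(\kappa+o(1))p$, where $\kappa\approx0.817$ is defined by an explicit equation. No prior in the class has a larger asymptotic cutoff.

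*AMS subject classifications.* 62F10, 62F15, 62F30, 62C10, 62H12.

*Keywords and phrases*: Bounded normal mean, Bayes estimators, dominance, log-concavity, maximum likelihood, sign changes, uniform prior.

## 1. Introduction

We observe $X\sim N_p(\theta,I_p)$, where $\theta$ belongs to $\Theta(m)=\{\theta:\|\theta\|\le m\}$ for a known $m>0$, and we estimate $\theta$ under the loss $\|\delta-\theta\|^2$. The maximum likelihood estimator $\delta_{\rm mle}(x)=(m\wedge\|x\|)x/\|x\|$ is inadmissible. Since $\Theta(m)$ is compact, general theory guarantees that some Bayes estimator $\delta_\pi$ dominates it. The difficulty is to decide whether a given prior $\pi$ does so. The closest earlier findings are the following.

**(i)** Marchand and Perron (2001) proved dominance for the uniform prior on the boundary when $m\le\sqrt p$. For sufficiently small $m$, they proved it for other orthogonally invariant priors, including the uniform prior on $\Theta(m)$, whose Bayes estimator we denote $\delta_U$.

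**(ii)** Fourdrinier and Marchand (2010) treated the uniform priors on the spheres $S_\alpha=\{\|\theta\|=\alpha\}$, $0\le\alpha\le m$. For $p\ge3$, they showed that dominance is decided by the risks at $0$ and on $S_m$. They found that, for large $p$, a successful $\alpha$ exists only up to $m\approx1.656\sqrt p$. They also suggested $\delta_U$ as a target for further analysis.

The estimator $\delta_U$ is known to dominate the weaker benchmark $X$ for every $m$ (Gatsonis, MacGibbon and Strawderman, 1987, for $p=1$; Hartigan, 2004, in general). Analogues of (i) for unknown variance are due to Kortbi and Marchand (2012). We know of no earlier work showing that a specified prior improves on $\delta_{\rm mle}$ at radii of larger order than $\sqrt p$.

**Definition 1.** *The class $\mathcal L(m)$ of radially log-concave priors consists of the uniform distributions on $S_\alpha$, $0\le\alpha\le m$, and the distributions with Lebesgue density proportional to $\ell(\|\theta\|)$, where the profile $\ell$ is log-concave on $[0,\infty)$ and vanishes on $(m,\infty)$.*

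The class contains all spherically symmetric log-concave priors on $\Theta(m)$, the uniform priors on balls and shells, and the densities proportional to $\|\theta\|^c$, $c\ge0$. We obtain the following.

**(A)** For all $p\ge1$, $m>0$ and $\pi\in\mathcal L(m)$, $\delta_\pi$ dominates $\delta_{\rm mle}$ **if and only if** its risk is no larger at $0$ and on $S_m$ (Theorem 1). This contains the criterion in (ii).

**(B)** The estimator $\delta_U$ dominates $\delta_{\rm mle}$ whenever $m\le p/2-2$ (Theorem 2). Given $\epsilon>0$, it does so for all $m\le(\kappa-\epsilon)p$ once $p$ is large, with $\kappa\approx0.817$ (Theorem 3).

**(C)** Given $\epsilon>0$, no prior in $\mathcal L(m)$ yields dominance when $m\ge(\kappa+\epsilon)p$ and $p$ is large (Theorem 4).

From Fourdrinier and Marchand we take the idea of combining Stein's (1981) unbiased risk estimate, sign changes in the manner of Karlin (1957), and the conditional risk decomposition of Marchand and Perron. Their proof counts the sign changes of an explicit Bessel function expression. For a general profile, we instead control the signs outside the ball by moment inequalities for the posterior, and use integration by parts in the two regions inside the ball where signs are unknown. Results (A) and (B) are proved in Section 2, and (C) in Section 3.

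## 2. Main results

### 2.1. Preliminary results

Write $R=\|X\|$, $r=\|x\|$, $\lambda=\|\theta\|$ and $a=a(r)=(p-1)/r$. Let
$$G(z)=\sum_{j\ge0}\frac{(z^2/4)^j}{j!\,(p/2)_j}$$
be the moment generating function of one coordinate of a uniform point on $S_1$. Put $\rho=G'/G=I_{p/2}/I_{p/2-1}$, which is $\tanh$ when $p=1$. On $(0,\infty)$ we have $0<\rho<1$, the ratio $\rho(z)/z$ decreases from $1/p$, and
$$\rho'=1-\rho^2-(p-1)\rho/z,\qquad 0<\rho'\le\rho/z \tag{1}$$
(Watson, 1983; see Lemma 2 of Fourdrinier and Marchand, 2010).

Set $g_\lambda(r)=\lambda\rho(\lambda r)$. By (1), $(p-1)\rho\le z(1-\rho^2)\le p\rho$. Hence, with $\rho=\rho(mr)$,
$$\frac{a\rho}{1+\rho}\le m-g_m(r)\le\frac p{2r},\qquad g_m^2+ag_m\le m^2,\qquad g_m(r)\le\frac{m^2r}p. \tag{2}$$
The density of $R$ is $\varphi_\lambda(r)=C_p\,r^{p-1}e^{-(r^2+\lambda^2)/2}G(\lambda r)$, so that
$$\varphi_\lambda'/\varphi_\lambda=a-r+g_\lambda. \tag{3}$$

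Let $\pi$ be an orthogonally invariant prior on $\Theta(m)$. Denote by $E^r$ the posterior expectation given $X=re_1$, and by $\Lambda$ the random variable $\|\theta\|$ under this posterior. Then $\delta_\pi(x)=g(r)x/r$, where
$$g(r)=g_\pi(r)=E^r[\theta_1]=E^r[g_\Lambda(r)].$$
As $g_\lambda$ increases in $\lambda$, we have $0\le g\le g_m<m$. For the same reason, $g_\pi$ increases when the prior law of $\|\theta\|$ increases in the likelihood ratio order. The posterior laws of $\theta_1$ form a natural exponential family in $r$, with cumulants $g,g',g'',\dots$

Throughout, we put
$$h=r-g,\qquad u=m-g,\qquad t=(r-m)_+,\qquad w=(r\wedge m)-g_m .$$
Let $\Delta_\pi(\lambda)$ be the risk of $\delta_\pi$ minus that of $\delta_{\rm mle}$ at $\|\theta\|=\lambda$. Since $E_\theta[\theta'X\mid R]=Rg_\lambda(R)$, conditioning on $R$ gives the familiar representations
$$\Delta_\pi(0)=E_0[g^2(R)-(R\wedge m)^2],\qquad \Delta_\pi(m)=E_m[(g_m-g)^2(R)-w^2(R)]. \tag{4}$$

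We need three known moment inequalities.

**Lemma 1.** *Let $Y$ be a bounded nondegenerate random variable with cumulants $k_1,k_2,\dots$*

*(a) (Pearson) $k_4\ge k_3^2/k_2-2k_2^2$.*

*(b) (Bubeck and Eldan, 2015, Lemma 2) If $Y$ has a log-concave density, then $k_3^2\le4k_2^3$.*

*(c) (Barlow and Proschan, 1975) If $Y\ge0$ has a log-concave density, then $k_2\le k_1^2$.*

Part (a) is the Cauchy–Schwarz inequality for the covariance of $Y$ and $(Y-k_1)^2$. The next lemma says that once $\delta_\pi$ starts to shrink, it shrinks by increasing amounts.

**Lemma 2.** *Let $\pi\in\mathcal L(m)$, and put $q(r)=E^r[\Lambda\rho'(\Lambda r)/\rho(\Lambda r)]>0$, the integrand being $1/r$ at $\Lambda=0$. Then $h'(r)\ge q(r)h(r)$ whenever $h(r)>0$. Consequently there is an $r_0\in[0,m)$ such that $h\le0$ on $[0,r_0]$, $h(r_0)=0$, and $h>0$, $h'>0$ on $(r_0,\infty)$.*

**Proof.** First take a prior on $\mathbb R^p$ with profile $e^{-V}$, where $V$ is smooth and convex and $V'$ grows at most linearly. Integration by parts in $\theta_1$ gives $h=E^r[H]$, with $H=V'(\Lambda)\rho(\Lambda r)$. The posterior law of $\Lambda$ depends on $r$ through the factor $G(\Lambda r)$. Differentiating in $r$ and using (1), we get
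$$h'=E^r[(H-h)Q]+qh,\qquad Q=\Lambda\Big(\rho+\frac{\rho'}\rho\Big)(\Lambda r)=\frac{\Lambda}{\rho(\Lambda r)}-a .$$
As functions of $\Lambda$, $Q$ is increasing, and $H$ is increasing from the point where it becomes positive. If $h>0$, then $H-h$ has mean zero and changes sign once, from $-$ to $+$. Thus $E^r[(H-h)Q]\ge0$.

For $\pi\in\mathcal L(m)$, convolve its profile (extended by zero to $\mathbb R$), or the point mass at $\alpha$, with a $N(0,\sigma^2)$ density. The resulting profiles are of the type just treated, and the corresponding priors converge weakly to $\pi$ as $\sigma\to0$. The posterior moments defining $h,h',q$ are ratios of prior integrals of bounded continuous functions, so the inequality passes to the limit. The last assertion follows from $h(0)=0<h(m)$. □

### 2.2. The unbiased estimator of the risk difference

By Stein's identity, $\Delta_\pi(\lambda)=E_\lambda[D(R)]$, where for $r\ne m$
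$$D=h^2-2h'-2ah-(t^2-2t'-2at). \tag{5}$$
In particular,
$$D=2g'+u(u+2t-2a)=2g'+u(h+t-2a),\qquad r>m. \tag{6}$$

**Lemma 3.** *Let $p\ge1$ and $\pi\in\mathcal L(m)$. If $D(r)>0$ for some $r>m$, then $D>0$ on $[r,\infty)$.*

**Proof.** For $p=1$, (6) is positive. For $p\ge2$, put $v=g'$. On $(m,\infty)$,
$$\Big(\frac Du\Big)'=\frac{2v'}u+\frac{2v^2}{u^2}-v+2+\frac{2a}r. \tag{7}$$
This is positive if $\pi$ is the point mass at $0$, so we may assume $v>0$.

*Case $p\ge3$.* We show that (7) is positive. The posterior density of $(\theta_1,\Lambda)$ is proportional to
$$e^{r\theta_1-\lambda^2/2}\,\ell(\lambda)\,\lambda\,\{(\lambda-\theta_1)(\lambda+\theta_1)\}^{(p-3)/2},\qquad|\theta_1|<\lambda,$$
which is log-concave. Hence the marginal density of $\theta_1$ is log-concave (Prékopa, 1973). For a prior on $S_\alpha$, the same conclusion follows by fixing $\lambda=\alpha$.

Let $L=v'/v$. Lemma 1, applied to $\theta_1$ and $m-\theta_1$, gives for every $r>0$
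$$L'\ge-2v,\qquad L^2\le4v,\qquad v\le u^2 .$$
By Lemma 2, we also have $v<1$ wherever $h>0$.

Suppose (7) is nonpositive at some $r>m$. Then $L(r)<0$. Since $2v'/u+2v^2/u^2\ge-L^2/2$, we get $L^2>4-2v$ at $r$. It follows that
$$L(r)<-\sqrt2,\qquad v(r)>\tfrac23,\qquad h(r)>u(r)>\sqrt{2/3}.$$
Because $h\le r$ and $h'\le1$, the interval $[r-\frac12,r]$ lies in $(0,\infty)$ and $h>0$ on it. On that interval we therefore have $v<1$ and $(\log v)''\ge-2$. But then
$$\log v(r-\tfrac12)\ge\log v(r)-\tfrac12L(r)-\tfrac14>\log\tfrac23+\tfrac{\sqrt2}2-\tfrac14>0,$$
a contradiction.

*Case $p=2$.* It suffices to show, for $r>m$, that (7) is positive when $mr\le2$, and that $D>0$ when $mr\ge2$.

Let $mr\le2$, and let $\tilde v$ be the variance of $\theta_1$ under the posterior reweighted by $m-\theta_1$. Then $\tilde v=v+(\log u)''$, so (7) equals $v-2\tilde v+2+2a/r$. Given $\Lambda$, the reweighted law of $y=|\theta_1|$ is obtained from its law under the uniform distribution on $S_\Lambda$ through the weight $m\cosh(ry)-y\sinh(ry)$. This weight has derivative $(mr-1)\sinh(ry)-ry\cosh(ry)\le0$. The conditional second moment of $\theta_1$ is therefore at most $\Lambda^2/2$. Thus $\tilde v\le m^2/2\le1$, and (7) is positive.

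For $mr\ge2$, put $\zeta=z\rho(z)$ and $\eta=z^2\rho'(z)=z^2-\zeta-\zeta^2$. We claim that
$$\eta\ge\eta_0(\zeta):=\tfrac12\{1-(1-\zeta)_+^2\}. \tag{8}$$
Indeed, $z\zeta'=\zeta+\eta$ and $z\eta'=\zeta+\eta-2\zeta\eta$, so $d\eta/d\zeta=1-2\zeta\eta/(\zeta+\eta)$. Wherever $\eta\le\eta_0$, we have $\eta\le\zeta\wedge\frac12$, and hence $d\eta/d\zeta\ge1-(\zeta\wedge1)=\eta_0'(\zeta)$. Both sides of (8) vanish at $\zeta=0$, so (8) follows.

Now evaluate $\zeta$ and $\eta$ at $z=\Lambda r$, and put $U=mr-\zeta\ge2-\zeta$. Then $ru=E^r[U]$ and $r^2v=E^r[\eta]+\operatorname{Var}^r(U)$. By (6) and (8),
$$r^2D>2r^2v+(ru)^2-2ru\ge E^r[2\eta+(U-1)^2-1]\ge0.\qquad\square$$

Inside the ball we do not count the sign changes of $D$. The following integrated statement is enough.

**Lemma 4.** *Let $p\ge1$, $\pi\in\mathcal L(m)$, and let $r_0$ be as in Lemma 2. There is an $s\in(r_0,\infty)$ such that*

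*(a) $D\le0$ on $(r_0,s)\setminus\{m\}$, with strict inequality immediately to the right of $r_0$;*

*(b) $T(y):=\int_y^\infty D\varphi_m\,dr\ge0$ for all $y\ge s$.*

**Proof.** By Lemma 2,
$$D\le h(h-2a-2q)\quad\text{on }(r_0,m). \tag{9}$$
For $p\ge2$, $a$ is bounded away from zero on $(0,m]$. For $p=1$ and $r\le m$,
$$q(r)=E^r\Big[\frac{2\Lambda}{\sinh(2\Lambda r)}\Big]\ge\frac{2m}{\sinh(2m^2)}. \tag{10}$$
So $D<0$ immediately to the right of $r_0$. By (6), $D>0$ for large $r$. Thus $s=\inf\{r>r_0:r\neq m,\ D(r)>0\}$ is finite and satisfies (a). If $s\ge m$, then (b) follows from Lemma 3.

Suppose $s<m$. By (9) and continuity, $h(s)\ge2a(s)+2q(s)$. Since $h$ increases and $a$ does not, $h\ge2a$ on $[s,\infty)$. Then (6) gives $D>0$ on $(m,\infty)$, and it remains to treat $y\in[s,m]$.

Put $c=h(y)$ and $k=h-c$. On $[y,\infty)$ we have $k\ge0$ and $c\ge2a$, and also $(k-t)(y)=0$. Write (5) as
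$$D=h(h-2a)-t^2+2at-2(k-t)',$$
and note from (3) that $\varphi_m'/\varphi_m=a-t-w$. Integrating the last term by parts and using $h(h-2a)\ge(k+c)k$, we obtain
$$T(y)\ge\int_y^\infty\big\{(k-t)^2+k(c+2a-2w)+2tw\big\}\varphi_m\,dr .$$
Here $tw\ge0$, so it is enough to check that $2w\le c+2a$.

For $p\ge2$, (2) gives $w\le p/(2r)\le a$. For $p=1$, $w$ is convex on $[0,m]$, vanishes at $0$, and decreases on $[m,\infty)$. Hence, by (10),
$$2w\le2w(m)=\frac{4m}{e^{2m^2}+1}\le2q(s)\le c.\qquad\square$$

### 2.3. Risk comparisons and dominance results

We compare $\varphi_\lambda$ with a combination of $\varphi_0$ and $\varphi_m$ that agrees with it at $r_0$ and $s$.

**Lemma 5.** *Let $0<\lambda<m$ and $0\le r_0<s$. There are $\mu_0,\mu_1>0$ such that $K=\varphi_\lambda-\mu_0\varphi_0-\mu_1\varphi_m$ satisfies:*

*(a) $K>0$ on $(r_0,s)$, $K(s)=0$, and $K\le0$ elsewhere;*

*(b) $K/\varphi_m$ is bounded and nonincreasing on $[s,\infty)$;*

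*(c) $r^{1-p}K$ is nondecreasing on $(0,r_0)$.*

**Proof.** Write $G(\lambda r)=F(\xi)$ with $\xi=G(mr)\ge1$. Then $F'$ is a ratio of two power series in $r$ with positive coefficients, and the ratios $(\lambda/m)^{2j}$, $j\ge1$, of these coefficients decrease. So $F$ is strictly concave, with $0<F'<1$ and $F(1)=1$.

Let $c_0+c_1\xi$ be the line meeting $F$ at $G(mr_0)$ and $G(ms)$. We have $0<c_1<1$ and $c_0+c_1\ge1$, whence $c_0>0$. Take $\mu_0=c_0e^{-\lambda^2/2}$ and $\mu_1=c_1e^{(m^2-\lambda^2)/2}$. Then $r^{1-p}K$ is a positive multiple of
$$J(r)=e^{-r^2/2}N(\xi),\qquad N(\xi)=F(\xi)-c_0-c_1\xi,$$
and (a) follows from strict concavity. Next, $K/\varphi_m$ is a positive multiple of the bounded function $N(\xi)/\xi$. The function $\xi N'-N$ is decreasing and is negative at $G(ms)$. This proves (b).

For (c), assume $r_0>0$, and put $x=\lambda^2/2<y=m^2/2$. Termwise differentiation gives
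$$J'(r)=re^{-r^2/2}\sum_{j\ge0}\frac{P(j)+\frac p2c_0\,1_{\{j=0\}}}{(p/2)_{j+1}}\,\frac{(r^2/2)^j}{j!},$$
where
$$P(j)=x^j(x-\tfrac p2-j)-c_1y^j(y-\tfrac p2-j).$$
As a function of real $j$, $P$ has at most three zeros counted with multiplicity, by Rolle's theorem. It is positive near $\pm\infty$, so $\{P<0\}$ is an interval or empty. The coefficients of the series thus have at most two sign changes. By Descartes' rule for power series (Pólya and Szegő, 1976, Part V), $J'$ has at most two positive zeros.

Since $J(r_0)=J(s)=J(\infty)=0$, one zero lies in $(r_0,s)$ and another in $(s,\infty)$. Hence $J'$ has constant sign on $(0,r_0)$. That sign is positive because $J(0)<0=J(r_0)$. □

**Theorem 1.** *Let $p\ge1$, $m>0$ and $\pi\in\mathcal L(m)$. Then $\delta_\pi$ dominates $\delta_{\rm mle}$ if and only if*
$$\Delta_\pi(0)\le0\quad\text{and}\quad\Delta_\pi(m)\le0 .$$
*In that case $\Delta_\pi(\lambda)<0$ for all $0<\lambda<m$.*

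**Proof.** Necessity is clear. Fix $\lambda\in(0,m)$, and take $r_0$, $s$ and $K$ from Lemmas 2, 4 and 5. We show that
$$\Delta_\pi(\lambda)-\mu_0\Delta_\pi(0)-\mu_1\Delta_\pi(m)=\int_0^\infty DK\,dr<0,$$
which gives the remaining assertions. We split the integral at $r_0$ and $s$.

Put $\tilde K=r^{1-p}K$. On $(0,r_0)$ we have $h\le0$, $\tilde K\le0$ and $\tilde K'\ge0$. Since $h(0)=h(r_0)=0$,
$$\int_0^{r_0}DK\,dr=\int_0^{r_0}\{r^{p-1}h^2-2(r^{p-1}h)'\}\tilde K\,dr=\int_0^{r_0}r^{p-1}\{h^2\tilde K+2h\tilde K'\}\,dr\le0 .$$
Next, $\int_{r_0}^sDK\,dr<0$ by Lemmas 4(a) and 5(a). Finally, $K(s)=0$ and $T(\infty)=0$, so Lemmas 4(b) and 5(b) give
$$\int_s^\infty DK\,dr=\int_s^\infty T\,(K/\varphi_m)'\,dr\le0.\qquad\square$$

We turn to $\delta_U$, for which we write $g_U$, $h_U$ and $\Delta_U$. Let $\beta(y)=(\sqrt{y^2+4}-y)/2$.

**Lemma 6.** *For $r>0$, we have $h_U>0$, and $d=g_m-g_U$ satisfies $0\le d\le\beta(r-g_m)$.*

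**Proof.** Let $M(r)=\int_{\Theta(m)}e^{r\theta_1-\|\theta\|^2/2}d\theta$, so that $g_U=M'/M$. By the divergence theorem, $h_UM$ is a positive multiple of $G'(mr)$. Thus $h_U>0$. Since $G''/G'\ge G'/G$,
$$h_U'/h_U=mG''(mr)/G'(mr)-g_U\ge d .$$
As $h_U'\le1$, we get $d\,(d+r-g_m)=d\,h_U\le1$, which is the stated bound. □

**Corollary 1.** *Let $p\ge1$ and $m>0$.*

*(a) If $\pi\in\mathcal L(m)$ has a nonincreasing profile, or is supported on $\Theta(\sqrt p)$, then $\delta_\pi$ dominates $\delta_{\rm mle}$ if and only if $\Delta_\pi(m)\le0$.*

*(b) Some prior on $\Theta(m)$ with a nonincreasing profile, log-concave or not, yields dominance if and only if the uniform prior does.*

**Proof.** For a nonincreasing profile, likelihood ratio ordering and Lemma 6 give $g\le g_U\le r$. For a prior on $\Theta(\sqrt p)$, $g\le g_{\sqrt p}\le r$. In both cases $\Delta_\pi(0)\le0$ by (4), and (a) follows from Theorem 1. For (b), $g\le g_U\le g_m$ and (4) give $\Delta_U(m)\le\Delta_\pi(m)$. Now apply (a) to $\delta_U$. □

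**Theorem 2.** *If $0<m\le p/2-2$, then $\delta_U$ dominates $\delta_{\rm mle}$.*

**Proof.** By Corollary 1 and (4), we must show that $E_m[d^2]\le E_m[w^2]$.

*Case $m^2\le p/2$.* We show that $d\le w$ pointwise. This is clear where $2g_m\le r\wedge m$, which by (2) includes all $r\le m$. Elsewhere, $r>m$ and $\rho(mr)>\frac12$. There, (2) and Lemma 6 give
$$w\ge\frac{p-1}{3r},\qquad d\le\frac1{r-g_m}\le\frac1{r(1-m^2/p)} .$$
It remains to check that $(p-1)(1-m^2/p)\ge3$. For $p\ge7$ this follows from $m^2\le p/2$. For $p=5$ and $p=6$ it follows from $m\le\frac12$ and $m\le1$ respectively.

*Case $m^2>p/2$.* Since $p\ge2m+4$, we have $m>2$. Put $\sigma=\sqrt{m^2+2m+3}$. As $R$ is a 1-Lipschitz function of $X$, the Gaussian Poincaré and concentration inequalities (Boucheron, Lugosi and Massart, 2013) show that $Y=E_m[R]-R$ satisfies
$$E[Y^2]\le1,\qquad E[e^{kY}]\le e^{k^2/2}\quad(k\in\mathbb R).$$
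In particular, $E_m[R]\ge\sqrt{m^2+p-1}\ge\sigma>m+1$.

Because $p-1\ge\sigma^2-m^2$, the middle inequality of (2) gives $g_m(\sigma)\le m^2/\sigma$. Hence $\sigma-g_m(\sigma)\ge(2m+3)/\sigma\ge2$. Since $g_m$ increases and $g_m/r$ decreases, it follows that $r-g_m(r)\ge2-(\sigma-r)_+$ for all $r$.

Now $-\frac12\le(\log\beta)'<0$, so Lemma 6 gives $d^2(R)\le\beta^2(2)\,e^{Y_+}$. Using $e^{Y_+}\le e^Y+(-Y)_+$ and $E[(-Y)_+]=\frac12E|Y|\le\frac12$, we obtain
$$E_m[d^2]\le(\sqrt2-1)^2(e^{1/2}+\tfrac12)<0.37. \tag{11}$$

For the lower bound, write $w=m-g_m-(m-r)_+$. Since $E_m[Rg_m(R)]=m^2$ and $g_m$ increases, we have $E_m[g_m]\le m^2/E_m[R]\le m^2/\sigma$. Moreover $m-m^2/\sigma\ge0.78$, because
$$\sigma^2(m-0.78)^2-m^4=0.44m^3+0.4884m^2-3.4632m+1.8252$$
is positive at $m=2$ and increasing thereafter. Finally, $y_+\le\frac23e^{3y/2-1}$ and $m-R\le Y-1$ give $E_m[(m-R)_+]\le\frac23e^{-11/8}<0.17$. Therefore
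$$E_m[w^2]\ge(E_m[w])^2>0.61^2>0.37,$$
and (11) completes the proof. □

To locate the asymptotic cutoff, let $Z\sim N(0,1)$ have density $\phi$ and distribution function $\Phi$. Let $\psi(y)=y+\phi(y)/\Phi(y)$ be Katz's (1961) estimator of a nonnegative normal mean. For $b\ge0$, define
$$A(b)=E[\psi^2(Z-b)],$$
$$B(b)=E\big[\{(Z+b)\wedge\tfrac b2\}^2\big]=\tfrac{b^2}4\Phi(\tfrac b2)+(1+b^2)\Phi(-\tfrac b2)-\tfrac{3b}2\phi(\tfrac b2).$$

**Lemma 7.** *The function $A-B$ has a unique zero $b_*$ in $[0,\infty)$, and $b_*>1$. It is positive on $[0,b_*)$ and negative on $(b_*,\infty)$.*

**Proof.** The function $\psi$ is positive, increasing and convex (Sampford, 1953). Thus $A$ is continuous and strictly decreasing, and $A(b)\ge\psi^2(-b)$. Also,
$$B''(b)=\tfrac12+\tfrac32\Phi(-\tfrac b2)-\tfrac b4\phi(\tfrac b2)>0,\qquad B(\infty)=\infty .$$
Normal tables give the following values, to three decimals.

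| $b$ | $0$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|---|
| $\psi^2(-b)$ | 0.637 | 0.509 | 0.411 | 0.276 |
| $B(b)$ | 0.500 | 0.339 | 0.249 | 0.262 |

On each of the three subintervals, the value of $\psi^2(-b)$ at the right endpoint exceeds both endpoint values of $B$. By convexity of $B$, we get $A>B$ on $[0,1]$. Since $B(1)>B(\frac12)$, $B$ increases on $[1,\infty)$, and so $A-B$ decreases strictly to $-\infty$ there. □

We define $\kappa=1/b_*$. Numerical quadrature gives $b_*\approx1.224$ and $\kappa\approx0.817$; these two approximations are not used in the proofs.

**Lemma 8.** *Let $p\to\infty$ and $p/m\to b\in[0,\infty)$. Fix $\gamma\ge0$, and let $\pi$ have profile $e^{\gamma\lambda}$ restricted to $[0,m]$ or to $[m/2,m]$. Then $\Delta_\pi(m)\to A(b+\gamma)-B(b)$.*

**Proof.** Let $\mathbf Z$ consist of the first $p$ terms of a sequence $Z_1,Z_2,\dots$ of independent standard normal variables. If $r-m\to\tau\in\mathbb R$, the strong law of large numbers gives
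$$\|re_1+\mathbf Z\|-m\to\tau+Z_1+b/2\quad\text{almost surely}. \tag{12}$$
Put $c=-\tau-b/2$. The posterior is the law of $\theta=re_1+\mathbf Z$ reweighted by $e^{\gamma(\|\theta\|-m)}\le1$ on the support of $\pi$. By dominated convergence,
$$g(r)-r\to\frac{E[Z_1e^{\gamma Z_1};\,Z_1\le c]}{E[e^{\gamma Z_1};\,Z_1\le c]}=c-\psi(c-\gamma).$$
By (2), $\rho(mr)\to1$ and $m-g_m(r)\to b/2$. Hence $g_m-g\to\psi(c-\gamma)$ and $w\to b/2+(\tau\wedge0)$.

Now take $R=\|me_1+\mathbf Z\|$. By (12), $R-m\to Z_1+b/2$, so almost surely
$$(g_m-g)(R)\to\psi(-Z_1-b-\gamma),\qquad w(R)\to(Z_1+b)\wedge\tfrac b2 .$$
Since $g\ge g_U$, Lemma 6 gives $0\le g_m-g\le1+(m-r)_+$. Using (2) for $r\ge m/2$, and $m\le2(m-r)$ otherwise, we also get $|w|\le p/m+3(m-r)_+$. As $(m-R)_+\le|Z_1|$, dominated convergence applies in (4). □

**Theorem 3.** *For each $\epsilon>0$ and all sufficiently large $p$, $\delta_U$ dominates $\delta_{\rm mle}$ for every $0<m\le(\kappa-\epsilon)p$.*

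**Proof.** Otherwise, by Theorem 2, dominance fails along a sequence with $p\to\infty$ and $p/2-2<m\le(\kappa-\epsilon)p$. Along a subsequence, $p/m\to b\in(b_*,\infty)$. By Lemmas 7 and 8, $\Delta_U(m)\to A(b)-B(b)<0$. This contradicts Corollary 1(a). □

### 2.4. Illustrations and implications

**Example 1.** *(Spheres and shells)* For uniform priors on spheres, Theorem 1 and Corollary 1(a) give Corollary 1 of Fourdrinier and Marchand (2010), now also for $p=1,2$.

More generally, by (4), $\Delta_\pi(0)$ is nondecreasing and $\Delta_\pi(m)$ is nonincreasing along any family of priors that increases in the likelihood ratio order. In such a one-parameter family within $\mathcal L(m)$, the dominating priors therefore form an interval, possibly empty. This applies to uniform priors on shells $\{\alpha_1\le\|\theta\|\le\alpha_2\}$ as either radius varies, and to truncated $N_p(0,\tau^2I_p)$ priors as $\tau$ varies.

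**Example 2.** *(Large parameter spaces)* For $p=100$, the asymptotic cutoff for priors on spheres is $m\approx16.6$, whereas Theorem 2 guarantees dominance of $\delta_U$ for all $m\le48$. In terms of the bound $m^2/p$ on the average of the $\theta_i^2$, priors on spheres stop near $2.74$ in high dimensions, while $\delta_U$ continues to about $\kappa^2p\approx0.67p$.

**Remark 1.** Theorem 1 does not hold for all orthogonally invariant priors. Fix $p$, let $\pi$ be the equal mixture of the point mass at $0$ and the uniform law on $S_m$, and let $m\to\infty$. The posterior odds of $S_m$ are $e^{-m^2/2}G(mr)$, and $\log G(z)\sim z$. So $g$ is exponentially small for $r\le m/3$, and $g_m-g$ is exponentially small for $r\ge2m/3$. Consequently $\Delta_\pi(0)\to-p$ and $\Delta_\pi(m)\to-\frac12$, while $\Delta_\pi(m/4)\sim m^2/16$.

## 3. A universal bound for radially log-concave priors

Corollary 1(b) shows that no nonincreasing profile succeeds where the uniform prior fails. An increasing profile lowers the risk on $S_m$ but raises it at the origin. We show that, asymptotically, this trade gains nothing within $\mathcal L(m)$. In particular, the constant in Theorem 3 is sharp.

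**Theorem 4.** *For each $\epsilon>0$ and all sufficiently large $p$, if $m\ge(\kappa+\epsilon)p$, then no $\delta_\pi$ with $\pi\in\mathcal L(m)$ dominates $\delta_{\rm mle}$.*

**Proof.** Suppose dominance holds along a sequence with $p\to\infty$ and $m\ge(\kappa+\epsilon)p$. We may assume that $p/m\to b\in[0,b_*)$. Choose $\gamma>0$ with $A(b+\gamma)>B(b)$. The function $\ell(\lambda)e^{-\gamma\lambda}$ is log-concave, hence unimodal. Along a subsequence, one of the following two cases therefore holds throughout.

*Case 1: $\ell(\lambda)e^{-\gamma\lambda}$ is nonincreasing on $(m/2,m)$, or $\pi$ is uniform on $S_\alpha$ with $\alpha\le m/2$.* Let $\pi_1$ have profile $e^{\gamma\lambda}$ on $[m/2,m]$. Likelihood ratio ordering gives $g_\pi\le g_{\pi_1}\le g_m$. By (4) and Lemma 8,
$$\Delta_\pi(m)\ge\Delta_{\pi_1}(m)\to A(b+\gamma)-B(b)>0,$$
a contradiction.

*Case 2: $\ell(\lambda)e^{-\gamma\lambda}$ is nondecreasing on $(0,m/2)$, or $\pi$ is uniform on $S_\alpha$ with $\alpha>m/2$.* Let $\pi_2$ have profile $e^{\gamma\lambda^2/m}$ on $[0,m/2]$. Since $\lambda-\lambda^2/m$ increases on this interval, likelihood ratio ordering gives $g_\pi\ge g_{\pi_2}$.

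For large $m$, the posterior under $\pi_2$ is $N_p(\tau x,\tau I_p)$ conditioned on $\|\theta\|\le m/2$, where $\tau=(1-2\gamma/m)^{-1}\in(1,\frac43]$. For $r\le m/4$, the conditioning event fails with probability at most $\nu=P(\chi^2_p>m^2/49)$. By the Cauchy–Schwarz inequality,
$$|g_{\pi_2}(r)-\tau r|\le\frac{\sqrt{\tau\nu}}{1-\nu}\quad(r\le m/4),\qquad E_0[R^2;\,R>m/4]\le\sqrt{p(p+2)\nu}.$$
Since $p=O(m)$, we have $\nu\le e^{-cm^2}$ for some $c>0$ and all large $m$. Hence, eventually,
$$E_0[g_\pi^2(R)]\ge\tau^2p-o(1/m)\ge p+4\gamma p/m-o(1/m)>p\ge E_0[(R\wedge m)^2].$$
Thus $\Delta_\pi(0)>0$, again a contradiction. □

**Remark 2.** By Theorems 3 and 4, the supremum of the radii at which $\mathcal L(m)$ contains a dominating prior is $(\kappa+o(1))p$, and the uniform prior attains this rate. Dominating Bayes estimators still exist at larger radii, but their priors lie outside $\mathcal L(m)$ and we do not identify them. Nor do we prove that, for fixed $p$, the radii at which $\delta_U$ dominates form an interval.
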